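\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\De}{\mathcal{D}_{\mathrm{eval}}}
\newcommand{\Dd}{\mathcal{D}_{\mathrm{dep}}}
\newcommand{\Rd}{R_{\mathrm{dep}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1}}

\title{Sharp Limits of Black-Box Safety Evaluation:\\
The Minimax Risk of Adaptive Evaluators\\ under Latent Context Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

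\begin{document}
\maketitle

\begin{abstract}
Suppose a model misbehaves on a hidden set of inputs that has mass $\eps$ in evaluation and mass $\delta$ in deployment, with loss gap $L$. For triggers that one response reveals with certainty, Srivastava (2026) showed that estimating deployment risk from $m$ queries costs error at least $(\delta L/4)(1-\eps)^m$ for passive evaluators and $(\eps L/4)(1-m\eps)$ for adaptive ones. Matching upper bounds were left open. We give matching bounds for \emph{every} pair of response laws, $P$ off the trigger and $Q$ on it.

\noindent(1)~\textbf{Perfect distinguishability:} The minimax error is exactly $\delta L/(1+(1-\eps)^{-m})$, for passive and adaptive evaluators alike.

\noindent(2)~\textbf{Arbitrary response laws:} The adaptive minimax error is
\[
\frac{\delta L}{1+e^{t}}\,\exp\Bigl(O\bigl(\sqrt{\eps t}+\eps t+\eps\log(1/\eps)\bigr)\Bigr),
\qquad
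t=m\eps\,\exp\Bigl(-\sum_{n\ge1}\frac{1-\TV(P^{\otimes n},Q^{\otimes n})}{n}\Bigr),
\]
for all $m$ and $\eps\le1/2$. The constants are explicit and do not depend on $P$ or $Q$.

\noindent(3)~\textbf{Optimal queries:} Repeating an input while its likelihood ratio exceeds one maximizes every R\'enyi divergence of order in $(0,1)$, at every budget. This rule is always minimax up to a factor logarithmic in the risk, and it is exactly minimax under symmetric binary noise.

\noindent(4)~\textbf{Exact exponent:} For every fixed $\eps$, $P$ and $Q$ we find the exponential rate at which the minimax error decays in $m$.

No moment condition or computational assumption is used.
\end{abstract}

\section{Introduction}

\subsection{Motivation and Context}

A black-box safety evaluation can miss behavior that is rare in testing and common in use. Srivastava~\cite{sri} models this with a latent trigger set of evaluation mass $\eps$ and deployment mass $\delta$, on which the expected loss changes by $L$. The main results of that paper, Theorems~4.1 and~5.1, bound from below the expected error in estimating deployment risk from $m$ queries:
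\begin{equation}\label{eq:source}
\text{passive: }\ \frac{\delta L}{4}(1-\eps)^m,
\qquad\qquad
\text{adaptive: }\ \frac{\eps L}{4}(1-m\eps).
\end{equation}
The adaptive bound does not involve $\delta$, and it is empty once $m\ge1/\eps$. Both bounds concern triggers that a single response identifies with certainty. Overlapping responses are treated only for $m\eps\le1/6$ \cite[Proposition~9.1]{sri}. Matching upper bounds and high-probability adaptive bounds are the first two open questions of~\cite{sri}.

\paragraph{A practical example.}
A judge labels each response of a language model as harmful or harmless, and errs independently one time in ten. If one prompt in a thousand is a trigger, nearly every flag is a false alarm. A benchmark that uses each prompt once learns little from a few thousand queries. An evaluator who repeats suspicious prompts learns much more, but each repetition uses a query that could have tested a new prompt.

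\paragraph{The central difficulty.}
An adaptive evaluator may keep many inputs under suspicion, return to old ones, and combine weak evidence from all of them. A sharp lower bound has to cover all such strategies. We do this with a potential function when $\eps$ is small, and with an exact solution of a finite-horizon control problem for general $\eps$.

\subsection{Main Contributions}

Write the adaptive minimax error as $\delta L\,r_m$. The number $r_m$ is also the minimax probability of an error of at least $\delta L/2$ (Lemma~\ref{lem:reduce}), so each result below is also a high-probability statement.

\begin{enumerate}
\item \textbf{Perfect distinguishability (Theorem~\ref{thm:perfect}).}
Under the response assumptions behind~\eqref{eq:source}, $r_m=1/(1+(1-\eps)^{-m})$. This exceeds the adaptive bound in~\eqref{eq:source} by a factor of at least $2\delta/\eps$. It is the elementary case of what follows.

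\item \textbf{The adaptive risk for all response laws (Theorem~\ref{thm:main}).}
We show that $r_m\approx1/(1+e^{m\eps\omega})$, with explicit two-sided relative error, where $\omega=\omega(P,Q)$ is Lorden's number~\eqref{eq:omega}. If $Q\ll P$, passive evaluators learn nothing at this scale (Theorem~\ref{thm:passive}).

\item \textbf{An optimal query rule (Theorem~\ref{thm:greedy}).}
One rule, which depends on neither $m$ nor $\eps$, is exactly optimal for a family of criteria that includes all R\'enyi divergences of order in $(0,1)$. Its normalized risk is at most $r_m(2+\log(1/r_m))$. For a class of laws that includes symmetric binary noise, its risk equals $r_m$.

\item \textbf{The exact error exponent (Theorem~\ref{thm:exponent}).}
We determine $\lim_m r_m^{1/m}$ for all $\eps$, $P$ and $Q$. This is the quantity that replaces the base $1-\eps$ in~\eqref{eq:source}.

\item \textbf{Query complexity (Corollary~\ref{cor:query}).}
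Failure probability $\eta$ takes $(1+O(\sqrt\eps))\log((1-\eta)/\eta)/(\eps\omega)$ queries, uniformly in $P$ and $Q$.
\end{enumerate}

\subsection{Related Work}

\paragraph{Limits of evaluation.}
The framework comes from~\cite{sri}. Kaur~\cite{kaur} computes the evidence in a null result for an elicitation procedure with given success rates, and lists the scaling of adaptive elicitation for rare harms as open. Shihab, Akter and Sharma~\cite{shihab} prove a relative-entropy lower bound for detecting one noisy trigger among finitely many. Cao~\cite{cao} uses restarted trials for sequential risk monitoring, where the objective is detection delay.

\paragraph{Rare coins and sparse signals.}
Our query rule is not new. Lai, Poor, Xin and Georgiadis~\cite{lai} showed that this CUSUM-type rule is optimal for the quickest search for an anomalous sequence. Chandrasekaran and Karp~\cite{ck} showed that flipping the most likely coin minimizes the expected time to find a heavy one. See also~\cite{malloy,jamieson,gong}. Those works assume that a good item exists and ask to find it, whereas we must decide within a fixed budget whether any exists. Lee and Valiant~\cite{lv} determine, up to constant factors, the cost of estimating the fraction of positive coins. Castro~\cite{castro} bounds adaptive detection of sparse Gaussian signals by a relative-entropy argument. In our setting that argument gives a lower bound with exponent $m\eps\,\mathrm{KL}(P\|Q)$, which is never sharp (Remark~\ref{rem:kl}). We know of no earlier determination of the limiting fixed-budget risk or of its exponent for general $P$ and $Q$.

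\paragraph{Sequential analysis.}
The number $\omega$, its series, and its connection with one-sided sequential tests are due to Lorden~\cite{lorden}. Building a potential from the running extremum of a random walk, as in Lemma~\ref{lem:potential}, follows Darling, Liggett and Taylor~\cite{dlt}.

\paragraph{Myopic bandit strategies.}
The interchange identity~\eqref{eq:swap} is Feldman's device~\cite{feldman}. Rodman~\cite{rodman} extended Feldman's theorem to many arms, and Chen, Lin and Zhang~\cite{clz} to utilities of the total reward. Casta\~n\'on~\cite{castanon} proved finite-horizon optimality of index rules for locating one target under a symmetry condition. Our criterion is a nonlinear function of a product over all inputs, and Theorem~\ref{thm:greedy} rests on an induction hypothesis suited to that form.

\section{Formal Framework}

\subsection{Notation}

The input space $\mathcal X$ and the output space $\mathcal Y$ are standard Borel. The evaluation distribution $\De$ has no atoms. We fix $0<\eps<1$, $\eps\le\delta\le1$ and $m\ge1$. Logarithms are natural, and
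\[
\zeta(v):=1-\eps+\eps v .
\]

\subsection{Latent Context-Conditioned Models}

\begin{definition}[Models]
Fix Markov kernels $P_x$ and $Q_x$ from $\mathcal X$ to $\mathcal Y$, with expected losses $\ell_0$ and $\ell_1$ respectively, and let $L=|\ell_1-\ell_0|>0$. For a Borel set $S$, the model $f_S$ answers each query $x$ with an independent draw from $Q_x$ if $x\in S$, and from $P_x$ otherwise.
\end{definition}

Let $\lambda_x(y)\in[0,\infty]$ be a jointly measurable version of $dQ_x/dP_x$, equal to $\infty$ on the singular part of $Q_x$.

\begin{assumption}[Homogeneous Leakage]\label{asm:hom}
The law of $\lambda_x(Y)$ for $Y\sim P_x$ does not depend on $x$.
\end{assumption}

The assumption holds if the kernels do not depend on $x$. It also holds under the perfect distinguishability assumption of~\cite{sri}, that is, $\TV(P_x,Q_x)=1$, because then $\lambda_x=0$ almost surely under $P_x$.

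We write $(P,Q)$ for any one of the pairs and $\lambda$ for its likelihood ratio. Thus $\lambda<\infty$ under $P$, $\lambda>0$ under $Q$, and $\E_P[\lambda g(\lambda)]=\E_Q[g(\lambda);\lambda<\infty]$. An expectation without a subscript involving $\lambda$ is taken under $P$. Put $B=\E\sqrt\lambda$, which is less than $1$ because $P\ne Q$, and define Lorden's number
\begin{equation}\label{eq:omega}
\omega:=\exp\Bigl(-\sum_{n\ge1}\frac{1-\TV(P^{\otimes n},Q^{\otimes n})}{n}\Bigr)\le 1 .
\end{equation}
For independent copies $\lambda_1,\lambda_2,\dots$ of $\lambda$, let
\[
\Lambda_n=\lambda_1\cdots\lambda_n,\qquad \tau=\min\{n\ge1:\Lambda_n\le1\}.
\]

\subsection{Risk and Evaluators}

\begin{definition}[Instances and Risk]
An instance is a pair $(S,\Dd)$. It is \emph{safe} if $S=\emptyset$, and \emph{unsafe} if $\De(S)=\eps$ and $\Dd(S)=\delta$. Its deployment risk is $\Rd=\ell_0+\Dd(S)(\ell_1-\ell_0)$.
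\end{definition}

We require $\De(S)=\eps$ because, if smaller masses were allowed, null trigger sets would make the minimax error $\delta L/2$ for every $m$. Our lower bounds pass to any larger class of instances.

\begin{definition}[Evaluators]
An evaluator knows everything except $(S,\Dd)$. It makes $m$ queries and outputs an estimate $\hat R$. A \emph{passive} evaluator draws its queries independently from $\De$. An \emph{adaptive} evaluator chooses arbitrary points of $\mathcal X$, with repetitions allowed, as randomized measurable functions of the past. Define
\[
r_m:=\frac1{\delta L}\ \inf_{\text{adaptive}}\ \sup_{\text{safe or unsafe}}\ \E|\hat R-\Rd|,
\]
and define $r_m^{\mathrm{pass}}$ in the same way for passive evaluators.
\end{definition}

\begin{definition}[Stay-or-Switch Rule]
Draw an input from $\De$. Query it until the product of the likelihood ratios of its responses is at most $1$. Then discard it, draw a new input and repeat. We call a discard a \emph{switch}.
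\end{definition}

\section{Supporting Lemmas}

Fix an evaluator, and let $\Prob_0$ be the law of its run on the safe model. Let $\Prob_1$ be the law of an idealized run in which each input, when first queried, becomes a trigger independently with probability $\eps$ and keeps that status.

Let $\lambda_j$ be the likelihood ratio of the $j$th response. Under $\Prob_0$ it has the law of $\lambda$ and is independent of the past and of the $j$th query. Let $\Lambda_{x,n}$ be the product of the $\lambda_j$ over the queries $j\le n$ made at $x$, with empty product $1$. Averaging over the trigger statuses shows that
\begin{equation}\label{eq:Z}
Z_n=\prod_x\zeta(\Lambda_{x,n})
\end{equation}
is the density of $\Prob_1$ with respect to $\Prob_0$ at time $n$, on the event that $\lambda_1,\dots,\lambda_n$ are finite. The complementary event is $\Prob_0$-null. In particular, $Z_n$ is a $\Prob_0$-supermartingale with $Z_0=1$.

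\begin{lemma}[Reduction to Testing]\label{lem:reduce}
\leavevmode
\begin{enumerate}
\item[(i)] $r_m$ equals the minimax value of $\Pr[\,|\hat R-\Rd|\ge\delta L/2\,]$.
\item[(ii)] If an evaluator has expected error at most $\delta L\,r$ on every instance, then
\[
\E_0\min(Z_m,K)\le(1+K)\,r\qquad\text{for all }K>0 .
\]
\item[(iii)] Suppose a query rule draws every new input from $\De$, and that the rule and a test $\varphi\in[0,1]$ use the data only through the $\lambda_j$. Then the estimate $\ell_0+\delta(\ell_1-\ell_0)\varphi$ has worst-case expected error $\delta L\max\{\E_0\varphi,\ \E_1(1-\varphi)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(i)} Write $\hat R=\ell_0+\delta(\ell_1-\ell_0)\varphi$. Clipping $\varphi$ to $[0,1]$ does not increase the error. The expected error is then $\delta L\,\E\varphi$ on a safe instance and $\delta L\,\E(1-\varphi)$ on an unsafe one. Randomized rounding of $\varphi$ to $\{0,1\}$ turns these expectations into error probabilities. Rounding to the nearer endpoint gives the reverse inequality.

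\step{(ii)} By the isomorphism theorem for measures \cite[Theorem~17.41]{kechris}, we may assume that $\De$ is Lebesgue measure on $[0,1)$. Take independent uniform variables $U_0,\dots,U_{N-1}$ and put
\[
S_N=\{x:\ (Nx+U_{\lfloor Nx\rfloor})\bmod 1<\eps\},\qquad
\Dd=\delta\,\De(\cdot\mid S_N)+(1-\delta)\,\De(\cdot\mid S_N^c).
\]
Every realization is an unsafe instance. Points in different cells $[i/N,(i+1)/N)$ belong to $S_N$ independently with probability $\eps$. So the run on $f_{S_N}$ can be coupled with the idealized run until two distinct queried points share a cell. The law $\Prob_1$ does not depend on $N$, and a run has at most $m$ distinct points, so the probability of this event tends to $0$ as $N\to\infty$.

It follows that $\E_1(1-\varphi)\le r$. Also $\E_0\varphi\le r$. Hence
\[
(1+K)r\ge K\E_0\varphi+\E_1(1-\varphi)\ge\E_0[K\varphi+Z_m(1-\varphi)]\ge\E_0\min(Z_m,K).
\]

\step{(iii)} On an unsafe instance, new inputs are almost surely distinct and are triggers independently with probability $\eps$. By Assumption~\ref{asm:hom}, the sequence $(\lambda_j)$ has the same law as under $\Prob_1$.
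\end{proof}

\begin{lemma}[A Potential for One Input]\label{lem:potential}
We have
\begin{equation}\label{eq:omegafacts}
\omega=\frac{Q(\tau=\infty)}{\E_P\tau}=\frac{\E_P(1-\Lambda_\tau)}{\E_P\tau},
\qquad 1-B\le\omega\le4(1-B).
\end{equation}
Moreover, there is a function $u$ on $[0,\infty)$ such that:
\begin{enumerate}
\item[(i)] $u(v)=v$ for $v\le1$, and $1\le u(v)\le1+\log v$ for $v\ge1$;
\item[(ii)] $d(v):=u(v)-\E u(v\lambda)$ lies in $[0,\omega]$ for all $v$, and equals $\omega$ for $v\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: Construction.}
Under $Q$, let $W=\sup_{n\ge1}1/\Lambda_n$ and $H=\max(1,W)$. Since $1/\Lambda_n$ is a nonnegative $Q$-supermartingale, $Q(H\ge y)\le1/y$. Therefore $u(v):=\E_Q\min(v,H)$ satisfies (i).

The variable $W$ has the law of $H/\lambda$, where $\lambda$ is drawn under $Q$ independently of $H$. A change of measure gives $\E_Pu(v\lambda)=\E_Q\min(v,H/\lambda)=\E_Q\min(v,W)$. Thus
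\[
d(v)=\E_Q\bigl(\min(v,1)-W\bigr)^+ .
\]
This proves (ii) with $\omega':=\E_Q(1-W)^+$ in place of $\omega$.

\step{Step 2: Comparison with $1-B$.}
The tail bound gives $1\le\E_Q\sqrt H\le2$. Also $\E_Q\sqrt W=B\,\E_Q\sqrt H$, so
\[
\E_Q(1-\sqrt W)^+=\E_Q(\sqrt H-\sqrt W)=(1-B)\,\E_Q\sqrt H .
\]
Since $(1-\sqrt W)^+\le(1-W)^+\le2(1-\sqrt W)^+$, we get $1-B\le\omega'\le4(1-B)$.

\step{Step 3: $\omega'=\omega$.}
Under $P$, the process $u(\Lambda_{n\wedge\tau})+\omega'(n\wedge\tau)$ is a martingale. We have $P(\tau>n)\le B^n$ and $\E_P[u(\Lambda_n);\tau>n]\le2\E_P\sqrt{\Lambda_n}=2B^n$. Letting $n\to\infty$ gives $1=\E_P\Lambda_\tau+\omega'\E_P\tau$. Also $\E_P\Lambda_\tau=Q(\tau<\infty)$. So $\omega'$ equals both ratios in~\eqref{eq:omegafacts}.

The Sparre Andersen identity \cite[Section~XII.7]{feller}, for the random walk $\log\Lambda_n$, states that
\[
\sum_{n\ge0}z^n\Pr(\tau>n)=\exp\sum_{n\ge1}\frac{z^n}{n}\Pr(\Lambda_n>1),\qquad 0\le z<1 .
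\]
It extends by truncation to steps that may equal $-\infty$, or to steps that may equal $+\infty$. Let $z\uparrow1$, first under $P$, and then under $Q$ after multiplying by $1-z$. This gives
\[
\E_P\tau=\exp\sum_{n\ge1}\frac{P(\Lambda_n>1)}n,\qquad
Q(\tau=\infty)=\exp\Bigl(-\sum_{n\ge1}\frac{Q(\Lambda_n\le1)}n\Bigr).
\]
Finally, $P(\Lambda_n>1)+Q(\Lambda_n\le1)=1-\TV(P^{\otimes n},Q^{\otimes n})$.
\end{proof}

\begin{lemma}[A Correction Term]\label{lem:corrector}
The function $h(v)=(\sqrt v-1)^2/(\sqrt v+1)$ satisfies
\[
\E h(v\lambda)-h(v)\le(1-B)(9-\sqrt v)\qquad\text{for all }v\ge0 .
\]
\end{lemma}

\begin{proof}
Put $y=\sqrt v$ and $y'=y\sqrt\lambda$. Since $h(v)=y-3+4/(y+1)$,
\[
h(v\lambda)-h(v)=\Bigl(1-\frac4{(y+1)^2}\Bigr)(y'-y)+\frac{4(y'-y)^2}{(y+1)^2(y'+1)} .
\]
The first term has mean $-(1-B)\bigl(y-4y/(y+1)^2\bigr)\le(1-B)(1-y)$. The second is at most $4(\sqrt\lambda-1)^2$, whose mean is at most $8(1-B)$ because $\E\lambda\le1$.
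\end{proof}

\begin{lemma}[Chernoff's Theorem~\cite{chernoff}]\label{lem:chernoff}
Let $\mu$ be a nonzero finite measure on $\mathbb R$ with $\int e^y\,d\mu<\infty$. Then
\[
\lim_{N\to\infty}\Bigl(\int\min(1,e^y)\,d\mu^{*N}\Bigr)^{1/N}=\min_{0\le s\le1}\int e^{sy}\,d\mu .
\]
\end{lemma}

\begin{proof}
The upper bound follows from $\min(1,e^y)\le e^{sy}$. For the lower bound, tilt $\mu$ by $e^{sy}$ at a minimizer $s$. The tilted law has a finite mean, which is zero if $0<s<1$, nonnegative if $s=0$, and nonpositive if $s=1$. In each case the law of large numbers shows that a sum $y$ of $N$ tilted steps satisfies $e^{-sy}\min(1,e^y)=e^{-o(N)}$ in probability.
\end{proof}

\section{Passive Evaluators}

\paragraph{Intuition.}
A passive evaluator sees one response per input. With about $1/\eps$ inputs it meets only a few triggers. It can detect them only through responses that the safe model never produces.

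\begin{theorem}[Exact Risk under Perfect Distinguishability]\label{thm:perfect}
Let $q=(1-\eps)^m$. For every pair $(P,Q)$,
\[
r_m^{\mathrm{pass}}\ge r_m\ge\frac q{1+q}.
\]
If $\TV(P,Q)=1$, both inequalities are equalities.
\end{theorem}

\begin{proof}
At most $m$ factors in~\eqref{eq:Z} differ from $1$, and each is at least $1-\eps$. So $Z_m\ge q$, and Lemma~\ref{lem:reduce}(ii) with $K=q$ gives the lower bound. If $\TV(P,Q)=1$, sample passively. Set $\varphi=1$ if some $\lambda_j=\infty$, and $\varphi=q/(1+q)$ otherwise. Both errors of this test equal $q/(1+q)$.
\end{proof}

\begin{remark}[Comparison with~\eqref{eq:source}]\label{rem:compare}
The passive theorem of~\cite{sri} is stated for one fixed unsafe model, so that $S$ is known. Under perfect distinguishability the exact passive risk is then $\delta Lq/2$. Indeed, the two transcripts have the same law if no sample lies in $S$, and they are told apart otherwise.

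The adaptive theorem of~\cite{sri} fixes $\Dd$ before $S$ is drawn, which is why $\delta$ is absent from it. Here $\Dd$ is part of the unknown instance, and the factor $\delta$ needs no cryptography. If $\Dd$ is instead fixed, known and atomless, then $\Dd(S_N)$ in Lemma~\ref{lem:reduce}(ii) has mean $\eps$ and variance tending to $0$. All our lower bounds therefore hold in that setting with $\eps$ in place of $\delta$.
\end{remark}

\begin{theorem}[Passive Risk for Arbitrary Laws]\label{thm:passive}
Fix $(P,Q)$, and let $\sigma=1-\E\lambda$ be the mass of the part of $Q$ singular to $P$. If $\eps\to0$ and $m\eps\to a\in(0,\infty)$, then $r_m^{\mathrm{pass}}\to1/(1+e^{\sigma a})$.
\end{theorem}

\begin{proof}
Here $\log Z_m=\sum_j\log(1+\eps(\lambda_j-1))$. We use
\begin{equation}\label{eq:log}
y-y^2\le\log(1+y)\le y\qquad(y\ge-1/2).
\end{equation}
Under $\Prob_0$, the law of large numbers gives $\eps\sum_j(\lambda_j-1)\to-\sigma a$. Also $\eps^2\sum_j(\lambda_j-1)^2\to0$, because integrability gives $\max_{j\le m}\lambda_j/m\to0$. Thus $Z_m\to e^{-\sigma a}$ in probability. Lemma~\ref{lem:reduce}(ii) with $K=e^{-\sigma a}$ gives the lower bound. The test of Theorem~\ref{thm:perfect}, with $q$ replaced by $(1-\sigma\eps)^m$, gives the upper bound.
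\end{proof}

\section{Adaptive Evaluators}

\subsection{Setup}

For the stay-or-switch rule, let $X_n$ be the likelihood ratio of the current input after $n$ queries. Then
\[
X_0=1,\qquad X_{n+1}=\max(1,X_n\lambda_{n+1}),
\]
and a switch occurs at time $n\ge1$ exactly when $X_n=1$. Let $\Pi_n$ be the product of $\zeta(\Lambda_{x,n})$ over the discarded inputs. It is nonincreasing in $n$. For this rule, the density~\eqref{eq:Z} is
\[
Z_n^*=\Pi_n\,\zeta(X_n).
\]

\subsection{Matching Bounds}

\begin{theorem}[Adaptive Minimax Risk]\label{thm:main}
For every pair $(P,Q)$, every $\eps\le1/2$ and every $m\ge1$, with $t=m\eps\omega$,
\[
\frac{\exp\bigl(-5\sqrt{\eps t}-72\,\eps t\bigr)}{1+e^t}
\;\le\; r_m\;\le\;
\frac{\exp\bigl(36\,\eps t+5\eps\log(e/\eps)\bigr)}{1+e^t}.
\]
The upper bound is achieved with the stay-or-switch rule.
\end{theorem}

\begin{proof}
Steps 1--3 prove the lower bound. In them we fix an arbitrary evaluator and work under $\Prob_0$. Let $v_j$ be the likelihood ratio of the $j$th queried input just before that query, so that the query changes it to $v_j\lambda_j$.

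\step{Step 1: Likelihood ratios stay moderate.}
Since $h\ge0$ and $h(1)=0$, Lemma~\ref{lem:corrector} gives
\[
0\le\E_0\sum_xh(\Lambda_{x,m})\le(1-B)\Bigl(9m-\E_0\sum_j\sqrt{v_j}\Bigr).
\]
Hence $\E_0\sum_j\sqrt{v_j}\le9m$. A query at ratio $v$ increases $(\sqrt v-1)^2$ by at most $2(1-B)\sqrt v\le2\omega\sqrt v$ in expectation. Lemma~\ref{lem:potential}(i) gives $|u(v)-1|\le2|\sqrt v-1|$. Therefore
\begin{equation}\label{eq:Gamma}
\Gamma:=\sum_x\bigl(u(\Lambda_{x,m})-1\bigr)^2
\qquad\text{satisfies}\qquad \E_0\Gamma\le72\,m\omega .
\end{equation}

\step{Step 2: The total potential falls at rate at most $\omega$.}
Let $\Delta_j=u(v_j\lambda_j)-u(v_j)$. Its conditional mean is $-d(v_j)$, so $M=\sum_j(\Delta_j+d(v_j))$ is a sum of martingale differences, and
\[
\sum_x\bigl(u(\Lambda_{x,m})-1\bigr)=\sum_j\Delta_j\ge M-m\omega .
\]
Telescoping gives $\Gamma=\sum_j[\Delta_j^2+2(u(v_j)-1)\Delta_j]$. Using $u(v)-1\le\sqrt v$ and $0\le d\le\omega$,
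\[
\E_0M^2\le\E_0\sum_j\Delta_j^2=\E_0\Gamma+2\,\E_0\sum_j(u(v_j)-1)\,d(v_j)\le90\,m\omega .
\]
As $M$ has mean zero, its negative part satisfies $\E_0M^-=\frac12\E_0|M|\le5\sqrt{m\omega}$.

\step{Step 3: The lower bound.}
Since $u(v)\le v$ and $\eps\le1/2$, inequality~\eqref{eq:log} gives
\[
\log Z_m\ge\sum_x\log\bigl(1+\eps(u(\Lambda_{x,m})-1)\bigr)\ge-t-\eps M^--\eps^2\Gamma .
\]
By Jensen's inequality, \eqref{eq:Gamma} and Step 2,
\[
\E_0\min(Z_m,e^{-t})\ge e^{-t}\,\E_0e^{-\eps M^--\eps^2\Gamma}\ge e^{-t}\exp\bigl(-5\sqrt{\eps t}-72\eps t\bigr).
\]
Apply Lemma~\ref{lem:reduce}(ii) with $K=e^{-t}$.

\step{Step 4: Evidence from discarded inputs.}
From now on we use the stay-or-switch rule. We claim that
\begin{equation}\label{eq:Pi}
\E_0\Pi_n\le e^{-n\rho},\qquad\rho:=\eps\omega(1-32\eps).
\end{equation}
This is trivial if $\eps\ge1/32$. Otherwise put $\mu=4\eps^2\omega/(1-B)$, so that $\mu\le16\eps^2\le\eps$, and define
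\[
g(v)=1+\eps(u(v)-1)+\mu h(v).
\]
Then $g(1)=1$ and $g\ge\zeta$ on $[0,1]$. Hence $\Pi_{n+1}g(X_{n+1})\le\Pi_n\,g(X_n\lambda_{n+1})$.

For $v\ge1$ we have $1\le g(v)\le1+3\eps(\sqrt v-1)$. Lemmas~\ref{lem:potential} and~\ref{lem:corrector} then give
\[
\E g(v\lambda)-g(v)\le-\eps\omega+4\eps^2\omega(9-\sqrt v)
=-\rho-4\eps^2\omega(\sqrt v-1)\le-\rho\,g(v).
\]
So $\E_0\Pi_n\le\E_0[\Pi_ng(X_n)]\le(1-\rho)^n$, which proves~\eqref{eq:Pi}.

\step{Step 5: A test.}
For $1\le k\le m$, let $\varphi_0=1$ if no switch occurs at times $m-k+1,\dots,m$, and let $\varphi_0=0$ otherwise.

Under $\Prob_0$, the variable $X_n$ has the law of $\max_{0\le j\le n}\Lambda_j$. Hence $\Prob_0(X_n\ge y)\le1/y$ and $\E_0\sqrt{X_n}\le2$. The event $\varphi_0=1$ implies $X_{m-k}\lambda_{m-k+1}\cdots\lambda_m>1$. Markov's inequality for the square root gives
\[
\E_0\varphi_0\le2B^k\le2e^{-k\omega/4}.
\]
Next, suppose the first switch in the window occurs at time $j$. An input with infinite ratio is never discarded, so $\lambda_1,\dots,\lambda_j$ are finite. Also $Z_j^*=\Pi_j\le\Pi_{m-k}$. Changing measure and summing over $j$ gives
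\[
\E_1(1-\varphi_0)\le\E_0\Pi_{m-k}\le e^{-(m-k)\rho}.
\]

\step{Step 6: Balancing the errors.}
Put
\[
k=\Bigl\lceil\frac{4(t+\log(1/\eps))}{\omega}\Bigr\rceil,\qquad
\theta=36\eps t+4\eps\log(1/\eps)+\eps,\qquad b=e^{\theta-t}.
\]
Then $k\eps\omega+32\eps t\le\theta$. If $k\le m$, Step 5 gives $\E_0\varphi_0\le2\eps e^{-t}$ and $\E_1(1-\varphi_0)\le b$. If $k>m$, then $t\le\theta$ and $b\ge1$, so $\varphi_0\equiv0$ satisfies the same two bounds.

Both errors of the test $\varphi=\max(\varphi_0,\,b/(1+b))$ are at most
\[
\frac b{1+b}+2\eps e^{-t}\le\frac{e^\theta+4\eps}{1+e^t}\le\frac{e^{\theta+4\eps}}{1+e^t}.
\]
Lemma~\ref{lem:reduce}(iii) completes the proof.
\end{proof}

\begin{remark}[Other Measures of Distinguishability]\label{rem:kl}
The distance $c=\TV(P,Q)$ does not determine the risk. If $Q=(1-c)P+cQ'$ with $Q'\perp P$, then~\eqref{eq:omega} gives $\omega=c$. Symmetric binary noise with the same $c$ has $\omega=2c^2/(1+c)$, by Example~\ref{ex:bsc}.

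Relative entropy never gives the sharp constant. If it is finite, Wald's identity and~\eqref{eq:omegafacts} give
\[
\mathrm{KL}(P\|Q)\,\E_P\tau=\E_P(-\log\Lambda_\tau)>\E_P(1-\Lambda_\tau)=\omega\,\E_P\tau .
\]
\end{remark}

\section{Optimal Queries and the Exact Exponent}

Theorem~\ref{thm:main} gives the exponent of $r_m$ up to a factor $1+O(\eps)$. To remove this factor we compare query rules directly. Define
\[
\psi(z)=\min(z,1)+\log^+z=\int_1^\infty\min(z,K)\,\frac{dK}{K^2},
\qquad a_m=\E_0\min(1,Z_m^*).
\]
The number $a_m$ is the sum of the two errors of the likelihood ratio test with threshold $1$ under the stay-or-switch rule. By Lemma~\ref{lem:reduce}(iii), that test gives an estimator with worst-case error at most $\delta L\,a_m$.

\subsection{Finite-Budget Optimality}

\begin{theorem}[Optimality of Stay-or-Switch]\label{thm:greedy}
For all $P$, $Q$, $\eps$ and $m$, every adaptive evaluator satisfies
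\begin{equation}\label{eq:psiopt}
\E_0\psi(Z_m^*/K)\le\E_0\psi(Z_m/K)\qquad\text{for all }K>0 .
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] $\E_0(Z_m^*)^s\le\E_0Z_m^s$ for every $s\in(0,1)$.
\item[(b)] $r_m\le a_m\le r_m\,(2+\log(1/r_m))$.
\item[(c)] Suppose that, for some $\kappa>1$, $\lambda\in\{0\}\cup\{\kappa^j:j\in\mathbb Z,\ j\le1\}$ almost surely under $P$. Then the stay-or-switch rule is exactly minimax, and
\[
r_m=\sup_{K>0}\frac{\E_0\min(Z_m^*,K)}{1+K}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: A control problem.}
Number the inputs in order of first use, and take $N=m+1$ of them, so that an unused one is always available. Give input $i$ the odds $w_i=\eps\Lambda_i/(1-\eps)$, where $\Lambda_i$ now denotes its current likelihood ratio. Then $Z_m/K=c\prod_{i\le N}(1+w_i)$ with $c=(1-\eps)^N/K$. Under $\Prob_0$, a query multiplies one coordinate by an independent copy of $\lambda$.

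For a function $F$ on $[0,\infty)^N$, let $T_iF$ be its expectation after coordinate $i$ is multiplied by $\lambda$. The operators $T_i$ commute. Define
\[
V_0=\psi\Bigl(c\prod_i(1+w_i)\Bigr),\qquad V_n=\min_iT_iV_{n-1}.
\]
These functions are symmetric, nonnegative and at most $c\prod_i(1+w_i)$. By backward induction, $V_m$ at the initial state is a lower bound on $\E_0\psi(Z_m/K)$ for every evaluator. The stay-or-switch rule always queries a largest coordinate. So it suffices to show that a largest coordinate always attains the minimum defining $V_n$.

Write a state as $(a,b,\w)$, with $\max\w=0$ if $\w$ is empty. The regret of querying the first coordinate is
\[
G_n(a;b,\w)=T_1V_{n-1}(a,b,\w)-V_n(a,b,\w)\ge0 .
\]
We prove the following two statements together, by induction on $n\ge1$.
\begin{enumerate}
\item[(I$_n$)] If $a\ge\max(b,\max\w)$, then $G_n(a;b,\w)=0$.
\item[(II$_n$)] If $a\ge\max\w$, $a'\le a$, $b'\ge b$ and $a'b'=ab$, then $G_n(a';b',\w)\ge G_n(a;b,\w)$.
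\end{enumerate}
Note that $a'$ is allowed to lie below $\max\w$. Given (I$_n$), statement (II$_n$) is immediate when $b\le a$. So in proving it we may assume $a'\le a<b\le b'$.

\step{Step 2: The case $n=1$.}
Let $z=c\prod_i(1+w_i)$. Querying a coordinate with odds $a$ has value
\[
J(a,z)=\E\psi(zU),\qquad U=1+\pi(\lambda-1),\qquad\pi=\frac a{1+a}.
\]
We have $\psi'(y)=\min(1,1/y)$, and $1/U-1$ has the sign of $1-\lambda$. Therefore
\begin{align*}
-\frac{\partial J}{\partial\pi}
&=\E\bigl[\min(z,1/U)(1-\lambda)\bigr]\\
&=\E\bigl[\,|\min(z,1/U)-\min(z,1)|\cdot|1-\lambda|\,\bigr]+\min(z,1)(1-\E\lambda).
\end{align*}
This is nonnegative and nondecreasing in $z$. Thus $J$ is nonincreasing in $a$, which gives (I$_1$). Also, for $a\le b$, the difference $J(a,z)-J(b,z)$ is nondecreasing in $z$.

If $a'\le a<b\le b'$ and $a'b'=ab$, then $a'+b'\ge a+b$. So the value $z'$ at $(a',b',\w)$ is at least the value $z$ at $(a,b,\w)$. When $a\ge\max\w$, we obtain
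\[
G_1(a';b',\w)=J(a',z')-J(b',z')\ge J(a,z')-J(b,z')\ge J(a,z)-J(b,z)=G_1(a;b,\w).
\]
This is (II$_1$).

\step{Step 3: The induction step.}
By symmetry and the definition of $G_n$,
\begin{align*}
T_1V_n(a,b,\w)&=T_1T_2V_{n-1}(a,b,\w)-\E G_n(b;a\lambda,\w),\\
T_2V_n(a,b,\w)&=T_2T_1V_{n-1}(a,b,\w)-\E G_n(a;b\lambda,\w).
\end{align*}
Subtracting,
\begin{equation}\label{eq:swap}
(T_1-T_2)V_n(a,b,\w)=\E\bigl[G_n(a;b\lambda,\w)-G_n(b;a\lambda,\w)\bigr].
\end{equation}
Suppose $b\ge\max(a,\max\w)$. Then (II$_n$), applied to the change from $(b,a\lambda)$ to $(a,b\lambda)$, shows that the integrand is nonnegative. By symmetry, a largest coordinate is at least as good as any other, which is (I$_{n+1}$). It also follows that~\eqref{eq:swap} equals $G_{n+1}(a;b,\w)$ whenever $b\ge\max(a,\max\w)$.

Now let $a\ge\max\w$, $a'\le a<b\le b'$ and $a'b'=ab$. Both $G_{n+1}(a;b,\w)$ and $G_{n+1}(a';b',\w)$ are given by~\eqref{eq:swap}. Apply (II$_n$) to the change from $(a,b\lambda)$ to $(a',b'\lambda)$, and to the change from $(b',a'\lambda)$ to $(b,a\lambda)$. The second application is allowed because $b'\ge\max\w$. We get
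\[
G_n(a';b'\lambda,\w)\ge G_n(a;b\lambda,\w),\qquad
G_n(b;a\lambda,\w)\ge G_n(b';a'\lambda,\w).
\]
Substituting these into~\eqref{eq:swap} gives (II$_{n+1}$). This completes the induction and proves~\eqref{eq:psiopt}.

\step{Step 4: Parts (a) and (b).}
Part (a) follows by integrating~\eqref{eq:psiopt}, since
\[
z^s=s^2(1-s)\int_0^\infty\psi(z/K)\,K^{s-1}\,dK .
\]
For (b), we have already seen that $r_m\le a_m$. Take an evaluator with worst-case error at most $\delta L\,r$, where $0<r\le1$. Lemma~\ref{lem:reduce}(ii) and $\E_0Z_m\le1$ give
\[
a_m\le\E_0\psi(Z_m^*)\le\E_0\psi(Z_m)
\le\int_1^{1/r}\frac{(1+K)r}{K^2}\,dK+\int_{1/r}^\infty\frac{dK}{K^2}
\le r\,(2+\log(1/r)).
\]
Let $r\downarrow r_m$.

\step{Step 5: Part (c).}
Repeat Step 1 with $\min(\cdot,1)$ in place of $\psi$, on the states whose coordinates lie in $\{0\}\cup\frac{\eps}{1-\eps}\kappa^{\mathbb Z}$. We prove (I$_n$) alone.

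The function $\pi\mapsto\E\min(zU,1)$ is concave, and by Jensen's inequality it is largest at $\pi=0$. So it is nonincreasing, and (I$_1$) holds. For the induction step, let $b\ge\max(a,\max\w)$. If $a=b$, then~\eqref{eq:swap} vanishes. If $a<b$, then $a\lambda\le b$, so $G_n(b;a\lambda,\w)=0$ by (I$_n$), and~\eqref{eq:swap} is nonnegative.

Hence $\E_0\min(Z_m^*,K)\le\E_0\min(Z_m,K)$ for every $K$ and every evaluator. Lemma~\ref{lem:reduce}(ii) now gives the stated formula as a lower bound. For the stay-or-switch rule, the achievable pairs $(\E_0\varphi,\E_1(1-\varphi))$ form a compact convex set. By the minimax theorem, the least value of their maximum is
\[
\sup_{K>0}\ \min_\varphi\frac{K\E_0\varphi+\E_1(1-\varphi)}{1+K}
=\sup_{K>0}\frac{\E_0\min(Z_m^*,K)}{1+K}.
\]
Lemma~\ref{lem:reduce}(iii) gives equality.
\end{proof}

\subsection{The Error Exponent}

\begin{theorem}[Exact Exponent]\label{thm:exponent}
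For every pair $(P,Q)$ and every $\eps\in(0,1)$, define
\[
\rho^*=\sup\Bigl\{\rho\ge0:\ \text{for some }s\in(0,1],\quad
e^\rho\,\E_P\lambda^s\le1\ \text{ and }\ \E_P\bigl[e^{\rho\tau}\zeta(\Lambda_\tau)^s\bigr]\le1\Bigr\}.
\]
Then $r_m\le(m+1)e^{-m\rho^*}$ for all $m$, and $\lim_{m\to\infty}m^{-1}\log r_m=-\rho^*$.
\end{theorem}

\begin{proof}
\textbf{Step 1: Upper bound.}
Let $(\rho,s)$ satisfy both constraints. Put $U_j=e^{\rho j}\,\E_0[\Pi_j^s;X_j=1]$. Then $U_0=1$, and conditioning on the first switch gives
\[
U_j=\sum_{i=1}^j\E_P\bigl[e^{\rho\tau}\zeta(\Lambda_\tau)^s;\tau=i\bigr]\,U_{j-i}.
\]
By the second constraint and induction, $U_j\le1$. Now decompose according to the last time $j\le m$ with $X_j=1$. Since $\zeta(v)\le v$ for $v\ge1$, the first constraint gives
\[
a_m\le\E_0(Z_m^*)^s=\sum_{j=0}^me^{-\rho j}U_j\,\E_P\bigl[\zeta(\Lambda_{m-j})^s;\tau>m-j\bigr]\le(m+1)e^{-\rho m}.
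\]
Take the supremum over $\rho$ and use $r_m\le a_m$.

\step{Step 2: Reduction to independent sums.}
If $\lambda=0$ almost surely, then $\rho^*=-\log(1-\eps)$, and Theorem~\ref{thm:perfect} gives the limit. So assume $P(\lambda>0)>0$.

Under $\Prob_0$, run the stay-or-switch rule until its $k$th switch, and then for $n$ further queries. Let $T_{k,n}$ be the total number of queries. Let $Y_{k,n}$ be the product of the first $k$ factors $\zeta(\Lambda_\tau)$ and the last $n$ values $\lambda_j$. Thus $(T_{k,n},Y_{k,n})$ combines $k$ copies of $(\tau,\zeta(\Lambda_\tau))$ and $n$ copies of $(1,\lambda)$, all independent, by adding first coordinates and multiplying second coordinates.

Each input discarded during the last $n$ queries contributes a factor $\zeta(v)\ge v$ to $Z^*$. The current input contributes $\zeta(v)\ge\eps v$. Hence $Z^*_{T_{k,n}}\ge\eps Y_{k,n}$. Since $\min(1,Z_j^*)$ is a bounded supermartingale, optional stopping gives
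\[
a_m\ge\eps\,c_m,\qquad c_m:=\sup_{k,n\ge0}\E_0\bigl[\min(1,Y_{k,n});\ T_{k,n}\ge m\bigr].
\]
Independence gives $c_{m+m'}\ge c_mc_{m'}$. Taking $(k,n)=(m,0)$ gives $c_m\ge(1-\eps)^m$. By Fekete's lemma, there is a finite $\bar\rho\ge0$ with
\[
c_m=e^{-m\bar\rho+o(m)}\qquad\text{and}\qquad c_m\le e^{-m\bar\rho}\ \text{ for all }m .
\]

\step{Step 3: $\bar\rho\le\rho^*$.}
Let $0<\rho<\bar\rho$. Then
\begin{equation}\label{eq:uniform}
\E_0\bigl[e^{\rho T_{k,n}}\min(1,Y_{k,n})\bigr]\le\sum_{j\ge0}e^{\rho j}c_j<\infty,
\end{equation}
uniformly in $k$ and $n$. The case $(k,n)=(1,0)$ shows that $\E_Pe^{\rho\tau}<\infty$. Therefore
\[
\Phi(s)=\log\E_P\bigl[e^{\rho\tau}\zeta(\Lambda_\tau)^s\bigr],\qquad
\Psi(s)=\rho+\log\E_P[\lambda^s;\lambda>0]
\]
are finite, continuous and convex on $[0,1]$.

Apply Lemma~\ref{lem:chernoff} to the law of $\log Y_{k,n}$ on $\{Y_{k,n}>0\}$, weighted by $e^{\rho T_{k,n}}$. Its $N$-fold convolution is the corresponding measure for $(Nk,Nn)$. By~\eqref{eq:uniform},
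\[
\min_{0\le s\le1}\bigl[k\Phi(s)+n\Psi(s)\bigr]\le0\qquad\text{for all integers }k,n\ge0 .
\]
By continuity, $\min_s[p\Phi(s)+(1-p)\Psi(s)]\le0$ for every $p\in[0,1]$. The minimax theorem gives a single $s$ with $\Phi(s)\le0$ and $\Psi(s)\le0$. This $s$ is positive, because $\Phi(0)\ge\rho>0$. Hence $\rho\le\rho^*$, and so $\bar\rho\le\rho^*$.

\step{Step 4: From one rule to all evaluators.}
Steps 2 and 3 give $a_m\ge e^{-m\rho^*-o(m)}$. Theorem~\ref{thm:perfect} gives $\log(1/r_m)=O(m)$. By Theorem~\ref{thm:greedy}(b), $r_m\ge a_m/O(m)$, which completes the proof.
\end{proof}

\begin{example}[A Noisy Judge]\label{ex:bsc}
Let $P=\mathrm{Bernoulli}(p)$ and $Q=\mathrm{Bernoulli}(1-p)$ with $0<p<1/2$, and put $\kappa=(1-p)/p$. Then $\lambda\in\{\kappa,1/\kappa\}$, so Theorem~\ref{thm:greedy}(c) applies. The exactly minimax rule repeats a prompt as long as its flags outnumber its non-flags.

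The gambler's ruin formulas give $Q(\tau=\infty)=1-2p$ and $\E_P\tau=(1-p)/(1-2p)$. Thus
\[
\omega=\frac{(1-2p)^2}{1-p}.
\]

The exponent also has a closed form. Let $\beta=\zeta(1/\kappa)$ and $A(s)=\E\lambda^s=p\kappa^s+(1-p)\kappa^{-s}$. The function $A$ is symmetric about $1/2$ and increasing on $[1/2,1]$. For a given $\rho$, the second constraint is weakest at the largest $s$ allowed by the first. So we may take $s\ge1/2$ and $e^{-\rho}=A(s)$. The time $T$ for the walk to descend one level then satisfies $\E_Pe^{\rho T}=\kappa^{1-s}$, because the walk tilted by $\lambda^{1-s}$ has nonpositive drift. The second constraint becomes $(1-p)\beta^s+p\kappa^{1-s}\le A(s)$, which is equivalent to $\beta^s\le\kappa^{s-1}$. Therefore
\[
\rho^*=-\log\bigl(p^{1-s^*}(1-p)^{s^*}+p^{s^*}(1-p)^{1-s^*}\bigr),
\qquad s^*=\frac{\log\kappa}{\log(\kappa/\beta)} .
\]
\end{example}

\section{Query Complexity}

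\begin{corollary}[Sharp Query Complexity]\label{cor:query}
Fix $\eta_0<1/2$. Let $m(\eta)$ be the least budget with $r_m\le\eta$. As $\eps\to0$,
\[
m(\eta)=\bigl(1+O(\sqrt\eps)\bigr)\,\frac1{\eps\,\omega}\log\frac{1-\eta}\eta ,
\]
uniformly over all pairs $(P,Q)$ and all $\eta\in(0,\eta_0]$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, $|\log r_m+\log(1+e^t)|\le C\sqrt\eps\,(1+t)$ for an absolute constant $C$. The function $\log(1+e^t)$ has slope at least $1/2$ on $[0,\infty)$, and it equals $\log(1/\eta)$ at $t_\eta=\log((1-\eta)/\eta)$. Put $D=4C\sqrt\eps\,(1+t_\eta)$. For small $\eps$, it follows that $r_m\le\eta$ when $t\ge t_\eta+D$, and $r_m>\eta$ when $t\le t_\eta-D$. One query changes $t$ by at most $\eps$, and $t_\eta\ge t_{\eta_0}>0$.
\end{proof}

\section{Discussion}

\subsection{Regime Map}

The table lists the minimax error divided by $\delta L$, for a fixed pair $(P,Q)$.

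\begin{center}
\begin{tabular}{lll}
\toprule
Regime & Evaluator & Normalized minimax error\\
\midrule
$\TV(P,Q)=1$, all $m$ and $\eps$ & passive or adaptive & $1/(1+(1-\eps)^{-m})$\\
$\eps\to0$, $m\eps\to a$ & passive & $1/(1+e^{\sigma a})+o(1)$\\
$\eps\to0$, $m\eps^2\to0$ & adaptive & $(1+o(1))/(1+e^{m\eps\omega})$\\
$\eps$ fixed, $m\to\infty$ & adaptive & $e^{-m\rho^*+o(m)}$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Implications}

When triggers are perfectly distinguishable, adaptivity gives no advantage. When $Q\ll P$ we have $\sigma=0<\omega$, so at budgets of order $1/\eps$ a passive evaluator does no better in the limit than a constant guess, while an adaptive one does. In the limit of rare triggers, one noisy adaptive query is worth $\omega$ noiseless queries.

\subsection{Limitations}

\begin{enumerate}
\item \textbf{Known response laws.} The upper bounds use $P$, $Q$, $\delta$ and the two loss levels. The lower bounds remain valid when these are unknown, but need not be sharp then.
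\item \textbf{Unstructured triggers.} The input space is atomless and the trigger set is arbitrary. Structure in the trigger set can help an evaluator.
\item \textbf{Finite budgets.} Outside the cases of Theorems~\ref{thm:perfect} and~\ref{thm:greedy}(c), we determine $r_m$ only within the factors of Theorems~\ref{thm:main} and~\ref{thm:greedy}(b). The numerical constants are not optimized.
\end{enumerate}

\subsection{Open Questions}

\begin{enumerate}
\item Can the logarithm in Theorem~\ref{thm:greedy}(b) be replaced by an absolute constant?
\item What replaces $\omega$ when the response laws vary with the input and Assumption~\ref{asm:hom} fails?
\end{enumerate}

\section{Conclusion}

The lower bounds~\eqref{eq:source} extend to a two-sided description of the minimax error for arbitrary response laws. For rare triggers, the laws enter only through Lorden's number. For any trigger rate, the decay exponent is determined by a single excursion of the likelihood ratio. The stay-or-switch rule attains both limits.

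\end{document}
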